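\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bv}{\boldsymbol{v}}

\title{Sharp Exponents for Learning Random Feature Models\\ with Parametrized Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random feature model with a learnable activation function (RFLAF) uses three resources: $n$ samples, $M$ random features, and $N$ basis functions that span the activation. For Lipschitz losses, the best available guarantees reach excess risk $\epsilon$ with $n=\widetilde O(\epsilon^{-4})$, $M=O(\epsilon^{-2})$ and $N=\widetilde O(\epsilon^{-2})$. We show that $n=O(\epsilon^{-2})$, $M=O(\epsilon^{-2})$ and $N=O(\epsilon^{-2/5})$ suffice for the same model and targets, in every dimension and under every input distribution. Our estimator minimizes the empirical risk under a Sobolev constraint on the activation. Its radial basis functions (RBFs) are drawn at several scales before any data are seen. For the squared loss, we reduce $n$ from $\widetilde O(\epsilon^{-3})$ to $O(\epsilon^{-2})$ and $N$ from $\widetilde O(\epsilon^{-1})$ to $O(\epsilon^{-1/5})$. We then prove dimension-free lower bounds that apply to arbitrary basis functions and arbitrary norm-bounded training rules. For both losses they match the upper bounds in $n$ and $M$ up to constants, and in $N$ up to logarithmic factors.
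\end{abstract}

\section{INTRODUCTION}

Random feature models freeze the first layer of a network and train only the second \citep{rahimi}. The choice of activation then fixes the kernel. To let the data make this choice, \citet{ma24} proposed RFLAF, in which all $M$ features share a trainable combination of $N$ basis functions.

Their main theorem (Theorem 5.1 there) uses RBFs of a common width $h$ on a uniform grid. It bounds the excess risk by
\[
O\Big(\frac{1}{h\sqrt n}+\frac1{\sqrt M}+\epsilon\Big),\qquad\text{where } 1/h=\widetilde\Theta(1/\epsilon),\quad N=\widetilde\Theta(1/\epsilon^{2}),
\]
and tildes hide logarithmic factors. This calls for $\widetilde O(\epsilon^{-4})$ samples, against $O(\epsilon^{-2})$ when the activation is known. The sequel \citep{ma25} improves $n$ and $N$ for the squared loss, leaves them unchanged for Lipschitz losses, and suggests that the bound on $n$ is not tight.

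In this paper, we determine the exponents of all three resources. For Lipschitz losses, the best worst-case excess risk of a norm-bounded RFLAF is
\[
\frac1{\sqrt n}+\frac1{\sqrt M}+\frac1{N^{5/2}},
\]
up to constants and a logarithmic factor in the last term. Table \ref{tab} gives the comparison with earlier work. We make three contributions.

$\bullet$ We construct a random family of $N$ RBFs, independent of the target, whose approximation error is $O(N^{-5/2})$. The previous rate was $\widetilde O(N^{-1/2})$. Every outcome of the construction also gives uniform error $O(N^{-2})$ (Sections \ref{sec3} and \ref{sec4}).

$\bullet$ We prove excess risk bounds that involve neither the widths of the RBFs nor the dimension. Learning the activation therefore does not increase the worst-case order of the sample size (Section \ref{sec5}).

$\bullet$ We prove that none of the exponents can be improved. The lower bound in $N$ holds however many features are used, even though their weights can partly compensate for a wrong activation (Section \ref{sec6}).

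Section \ref{sec2} fixes the setting, Sections \ref{sec3}--\ref{sec6} state and explain the results, and the appendices contain the proofs.

\begin{table}[t]
\centering
\caption{Resources for Excess Risk $\epsilon$ with Gaussian Random Features.}
\label{tab}
\medskip
\begin{tabular}{llccc}
\toprule
Loss & Result & $n$ & $M$ & $N$\\
\midrule
Lipschitz & \citet{ma24,ma25} & $\widetilde O(\epsilon^{-4})$ & $O(\epsilon^{-2})$ & $\widetilde O(\epsilon^{-2})$\\
 & Theorem \ref{main} & $O(\epsilon^{-2})$ & $O(\epsilon^{-2})$ & $O(\epsilon^{-2/5})$\\
 & Theorem \ref{lower} & $\Omega(\epsilon^{-2})$ & $\Omega(\epsilon^{-2})$ & $\widetilde\Omega(\epsilon^{-2/5})$\\
\midrule
Squared & \citet{ma25} & $\widetilde O(\epsilon^{-3})$ & $\widetilde O(\epsilon^{-1})$ & $\widetilde O(\epsilon^{-1})$\\
 & Theorem \ref{main} & $O(\epsilon^{-2})$ & $O(\epsilon^{-1})$ & $O(\epsilon^{-1/5})$\\
 & Theorem \ref{lower} & $\Omega(\epsilon^{-2})$ & $\Omega(\epsilon^{-1})$ & $\widetilde\Omega(\epsilon^{-1/5})$\\
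\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Random Feature Models}
For a fixed activation, the trade-off between samples and features is analyzed by \citet{rudi}, \citet{li} and, more recently, \citet{wang}. The closest works to ours are \citet{ma24,ma25}. The second also shows that leverage-weighted sampling reduces $M$ when the kernel eigenvalues decay quickly. That refinement is complementary to our results, which assume nothing about the spectrum.

\paragraph{Learnable Activation Functions}
\citet{follain} control the activation of each neuron by a Sobolev norm and view the network as a kernel machine. Our bound on the estimation error uses this idea. The additional task here is to keep a Sobolev norm bounded while using very few basis functions.

\paragraph{Approximation Techniques}
\citet{hangelbroek} approximate a function by splitting it into localized pieces and assigning a budget of Gaussians to each piece. We follow this plan, but our centers may not depend on the target. Short local expansions of Gaussians are familiar from \citet{greengard}. Gaining a factor $N^{-1/2}$ by randomization goes back to \citet{bakhvalov} in quadrature, and stratified sampling is used for networks by \citet{makovoz}, \citet{klusowski} and \citet{siegel}. Our lower bound in $M$ counts sign patterns, as in \citet{warren} and \citet{maiorov}. Our lower bound in $N$ uses a two-channel relation of the kind found in blind deconvolution \citep{xu}.

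\section{PRELIMINARIES}
\label{sec2}

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\phi_h(t)=\phi(t/h)/h$, and $\chi(t)=\max\{1-|t|,0\}$. The Fourier transform is $\widehat g(\xi)=\int g(t)e^{-\mathrm i\xi t}dt$. The letters $C,c$ denote positive absolute constants that may change from line to line.

\subsection{The Target Class}

For $w\sim\mathcal N(0,I_d)$, put
\[
\cT_vg(x)=\E_w[g(w^\top x)v(w)].
\]
An activation $\sigma:\R\to\R$ is \emph{admissible} if it is $1$-Lipschitz and vanishes outside $[-1,1]$. A weight function $v:\R^d\to\R$ is \emph{admissible} if it is $1$-Lipschitz and $|\E v(w)|\le1$. The target class is
\[
\cF=\{\cT_v\sigma:\ \sigma\text{ and }v\text{ are admissible}\}.
\]
This is a normalization of the class of \citet{ma24}. Indeed, let $\sigma$ be $L$-Lipschitz and supported in $[-b,b]$, let $v$ be $L_v$-Lipschitz, and let $R\ge\max\{L_v,|\E v|\}$. Then $\cT_v\sigma(x)=bLR\,f(x/b)$ for some $f\in\cF$. After the same rescaling of the model, our bounds for Lipschitz losses are multiplied by $bLR$. Their choice $R=(2L_v^2d+2v(0)^2)^{1/2}$ is always permitted.

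\subsection{The Model and the Constraint}

Let $W=(w_1,\dots,w_M)$ have independent $\mathcal N(0,I_d)$ entries. For $V=(\ba,\bv)\in\R^N\times\R^M$, the RFLAF is
\[
f_V(x)=\frac1M\sum_{m=1}^M\sigma_{\ba}(w_m^\top x)v_m,\qquad \sigma_{\ba}=\sum_{i=1}^Na_iB_i .
\]
In the upper bounds, $B_i(t)=\exp(-(t-c_i)^2/(2h_i^2))$ is an RBF whose center $c_i$ and width $h_i$ are chosen in advance. We call $(B_i)_{i\le N}$ the \emph{dictionary}.

Let $\cH$ be the Sobolev space of order $2/3$, with
\[
\|g\|_\cH^2=\frac1{2\pi}\int(1+\xi^2)^{2/3}|\widehat g(\xi)|^2d\xi .
\]
Since $\int(1+\xi^2)^{-2/3}d\xi\le8$, Fourier inversion and the Cauchy--Schwarz inequality give
\begin{equation}\label{embed}
\|g\|_\infty\le2\|g\|_\cH .
\end{equation}
For a sufficiently large absolute constant $C_0$, we use the constraint set
\[
\cV=\big\{(\ba,\bv):\ \|\sigma_{\ba}\|_\cH\le C_0,\ \|\bv\|_2\le C_0\sqrt M\big\}.
\]
The first condition is the quadratic constraint $\sum_{i,j}a_ia_j\langle B_i,B_j\rangle_\cH\le C_0^2$.

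\section{A SINGLE BLOCK OF THE ACTIVATION}
\label{sec3}

The analysis of \citet{ma24} approximates $\sigma$ uniformly. This is more than prediction requires, because $\cT_v$ averages out oscillations that lie far from the origin relative to their width.

\begin{lemma}\label{atom}
Let $v$ be admissible, and let $G\in C^1(\R)$ satisfy $|G(s)|,|G'(s)|\le e^{-|s|}$. For all $h>0$ and $k\in\mathbb Z$, the function $g(t)=G'(t/h-k)$ satisfies
\[
\|\cT_vg\|_\infty\le C(1+|k|)^{-2}.
\]
\end{lemma}

We split $\sigma$ into such oscillations. A \emph{block} is either the pair $(1,0)$ or a pair $(h,k)$ with $h\in\{1/2,1/4,\dots\}$ and $k\in\mathbb Z$. Its \emph{importance} is
\[
\mu(h,k)=he^{-h|k|}(1+|k|)^{-2}.
\]

\begin{lemma}\label{count}
The blocks can be numbered $\alpha=1,2,\dots$ in order of nonincreasing importance, and then $\mu_\alpha\le C\alpha^{-3}$.
\end{lemma}

We fix such a numbering and identify each block with its number. For a block $\alpha=(h,k)$, an integer $r\ge1$ and $z\in[-1,1]$, let $\mathcal D(\alpha,r,z)$ consist of the $r+1$ RBFs of width $h$ with centers
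\[
h(k+l/r)\quad(0\le l<r)\qquad\text{and}\qquad h(k+z).
\]
The first $r$ RBFs approximate the block to exponential accuracy. The last one removes the bias when $z$ is random.

\begin{proposition}\label{block}
For every admissible $\sigma$, there are functions $\sigma_\alpha$ and $\sigma_\alpha^{r,z}\in\operatorname{span}\mathcal D(\alpha,r,z)$ such that, for every admissible $v$:
\begin{enumerate}
\item[(a)] $\cT_v\sigma=\sum_\alpha\cT_v\sigma_\alpha$ and $\|\cT_v\sigma_\alpha\|_\infty\le C\mu_\alpha$;
\item[(b)] $\E_z\sigma_\alpha^{r,z}=\sigma_\alpha$ when $z$ is uniform on $[-1,1]$;
\item[(c)] $\|\cT_v(\sigma_\alpha^{r,z}-\sigma_\alpha)\|_\infty\le C2^{-r}\mu_\alpha$;
\item[(d)] $|\sigma_\alpha^{r,z}(t)|+h|(\sigma_\alpha^{r,z})'(t)|\le Che^{-h|k|}e^{-|t/h-k|}$, where $\alpha=(h,k)$.
\end{enumerate}
\end{proposition}

Appendix \ref{app3} proves the three statements.

\section{APPROXIMATION WITH A MULTISCALE DICTIONARY}
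\label{sec4}

We keep all of the important blocks and a random sample of the others.

\begin{definition}[Multiscale dictionary]\label{dict}
For $N\ge20$, let $K=256^J$, $J\ge0$, be the largest power of $256$ with $20K\le N$. All draws below are independent and uniform.
\begin{enumerate}
\item For each $\alpha\le K$, put $r_\alpha=1+\lceil3\log_2(K/\alpha)\rceil$, draw $z_\alpha\in[-1,1]$, and include $\mathcal D(\alpha,r_\alpha,z_\alpha)$.
\item For each $0\le l<J$, divide the integers in $(4^lK,4^{l+1}K]$ into $3K2^{-l}$ groups of $8^l$ consecutive integers. For each group $\Gamma$, draw $\alpha_\Gamma\in\Gamma$ and $z_\Gamma\in[-1,1]$, and include $\mathcal D(\alpha_\Gamma,1,z_\Gamma)$.
\end{enumerate}
Add arbitrary RBFs until there are $N$. For $N<20$, take any $N$ RBFs.
\end{definition}

The first step uses at most $3K+3\log_2(K^K/K!)\le8K$ RBFs. There are at most $6K$ groups, so the second step uses at most $12K$. The construction depends only on $N$.

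\begin{proposition}\label{approx}
For every admissible $\sigma$, one can choose $\tilde\sigma$ in the span of the multiscale dictionary with the following properties. For every outcome of the draws and every admissible $v$,
\[
\|\tilde\sigma\|_\cH\le C_0,\qquad\|\cT_v\tilde\sigma-\cT_v\sigma\|_\infty\le CN^{-2}.
\]
Moreover, for every admissible $v$ and every $x\in\R^d$, the sub-gaussian norm with respect to the draws satisfies
\[
\|\cT_v\tilde\sigma(x)-\cT_v\sigma(x)\|_{\psi_2}\le CN^{-5/2}.
\]
\end{proposition}

Sampled blocks must be reweighted, so $\tilde\sigma$ is rougher than $\sigma$. Our proof controls its Sobolev norms of order below $7/10$, while (\ref{embed}) needs an order above $1/2$. This explains the choice $2/3$. We next pass to finitely many features.

\begin{theorem}\label{finite}
Fix $f^*\in\cF$, a distribution of $x$ on $\R^d$, and $\delta\in(0,1)$. With probability at least $1-\delta$ over $W$ and the multiscale dictionary, some $V\in\cV$ satisfies
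\[
\big(\E_x|f_V(x)-f^*(x)|^2\big)^{1/2}\le C\sqrt{\log(2/\delta)}\,\Big(\frac1{\sqrt M}+\frac1{N^{5/2}}\Big).
\]
\end{theorem}

Both results are proved in Appendix \ref{app4}. The two errors balance at $N\asymp M^{1/5}$, whereas Theorem 4.2 of \citet{ma24} takes $N=\widetilde\Theta(M)$.

\section{EXCESS RISK AND SAMPLE COMPLEXITY}
\label{sec5}

Let $S=\{(x_i,y_i)\}_{i\le n}$ be an i.i.d.\ sample from a distribution $\mathtt P$, independent of $W$ and the dictionary. For a loss $\ell$ with $\E|\ell(0,y)|<\infty$, put
\[
L_D(f)=\E_{\mathtt P}\,\ell(f(x),y),\qquad L_S(f)=\frac1n\sum_{i=1}^n\ell(f(x_i),y_i).
\]
Let $f_S$ minimize $L_S(f_V)$ over $V\in\cV$, using the multiscale dictionary. For the losses below a minimizer exists, since the feasible pairs $(\sigma_{\ba},\bv)$ form a compact set.

\begin{theorem}\label{main}
Fix $d,n,M,N\ge1$, a distribution $\mathtt P$, a function $f^*\in\cF$, and $\delta\in(0,1)$.
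\begin{enumerate}
\item[(a)] If $\ell$ is $\rho$-Lipschitz in its first argument, then with probability at least $1-\delta$,
\[
L_D(f_S)-L_D(f^*)\le C\rho\sqrt{\log(2/\delta)}\,\Big(\frac1{\sqrt n}+\frac1{\sqrt M}+\frac1{N^{5/2}}\Big).
\]
\item[(b)] If $\ell(\hat y,y)=(\hat y-y)^2$, $|y|\le Y$ with $Y\ge1$, and $\E[y\mid x]=f^*(x)$, then with probability at least $1-\delta$,
\[
L_D(f_S)-L_D(f^*)\le CY\sqrt{\frac{\log(2/\delta)}n}+C\log(2/\delta)\Big(\frac1M+\frac1{N^5}\Big).
\]
\end{enumerate}
For every fixed outcome of the dictionary, the same bounds hold with $N^{-2}$ and $N^{-4}$ in place of $N^{-5/2}$ and $N^{-5}$.
\end{theorem}

The proof is in Appendix \ref{app5}. Part (a) applies in particular when $f^*$ minimizes $L_D$ over $\cF$, and it requires neither convexity nor realizability. At excess risk $\epsilon$, the number $MN$ of RBF evaluations per prediction falls from $\widetilde O(\epsilon^{-4})$ to $O(\epsilon^{-12/5})$.

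The estimator of \citet{ma24} cannot attain this sample size, so a change of estimator is necessary. To see this, take their uniform grid on $[-1,1]$ with $2/N\le h\le1$, and let $x\equiv0$. Their radius for $\|\ba\|_2$ has order $1/(h\sqrt N)$, and $\sum_iB_i(0)^2\ge cNh$. Their model can therefore output $-ch^{-1/2}$. Let $\ell(\hat y,y)=-y\min\{\hat y,1\}$, with $y\in\{\pm1\}$ and $\E y=1/(4\sqrt n)$. The prediction $1=\cT_1\chi(0)$ is optimal. With probability at least $c$ the labels have negative mean, and the empirical minimizer then has excess risk at least $c/\sqrt{hn}$. For their choice $h=O(\epsilon)$, this forces $n=\Omega(\epsilon^{-3})$.

\section{LOWER BOUNDS}
\label{sec6}

We now allow arbitrary basis functions and arbitrary training rules.

\begin{definition}
Let $\Lambda\ge1$. A \emph{procedure with budget $(n,M,N,\Lambda)$} acts as follows in each dimension. It receives $M$ independent standard Gaussian features. It chooses Borel functions $B_1,\dots,B_N$ by a possibly random rule, which may use $W$, the inputs and their distribution, but not the labels. It then sees the $n$ labels and returns $\hat f=f_V$ with $\sigma_{\ba}$ bounded and
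\[
\|\sigma_{\ba}\|_\infty\|\bv\|_2\le\Lambda\sqrt M .
\]
\end{definition}

By (\ref{embed}), $f_S$ is such a procedure with $\Lambda=2C_0^2$. For a given loss, let $\mathcal P$ contain the distributions on $\R^d\times[-1,1]$, over all $d\ge1$, for which some $f^*\in\cF$ minimizes $L_D$ among all measurable functions.

\begin{theorem}\label{lower}
For the absolute loss $|\hat y-y|$, every procedure with budget $(n,M,N,\Lambda)$ satisfies
\[
\sup_{\mathtt P\in\mathcal P}\E\big[L_D(\hat f)-L_D(f^*)\big]\ge c\Big(\frac1{\sqrt n}+\frac1{\sqrt{M+\log\Lambda}}+\frac1{N^{5/2}\log^{13/2}(3N\Lambda)}\Big).
\]
For the squared loss, every such procedure satisfies
\[
\sup_{\mathtt P\in\mathcal P}\E\big[L_D(\hat f)-L_D(f^*)\big]\ge c\Big(\frac1{\sqrt n}+\frac1{M+\log\Lambda}+\frac1{N^{5}\log^{13}(3N\Lambda)}\Big).
\]
\end{theorem}

The estimator $f_S$ does not depend on $\delta$, so Theorem \ref{main} also gives bounds in expectation. The exponents in the two theorems agree, even when $\Lambda$ grows polynomially in $1/\epsilon$.

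The proof is in Appendix \ref{app6}, and most of the work concerns $N$. It is not enough to show that $\sigma$ is far from the span of the dictionary, because the model is free to change $\bv$. We choose inputs that reveal the activation at two levels of smoothing. In logarithmic coordinates, the second layer acts on both views by the same convolution. At each frequency, the ratio of the two views therefore depends on the activation alone. We show that $N$ parameters cannot reproduce these ratios for a random target.

\section{CONCLUSION}

We have identified the worst-case exponents of the sample size, the width and the dictionary size of RFLAF, for both Lipschitz and squared losses. A logarithmic gap in $N$ remains. The hard distributions for $M$ and $N$ are high-dimensional and unbounded, so faster rates may hold under further assumptions on the inputs. Our constants are large and have not been optimized. As in the earlier analyses, the guarantee concerns an exact empirical minimizer, and we do not address the cost of computing it.

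\appendix

\section{TECHNICAL TOOLS}

The sub-gaussian norm is $\|X\|_{\psi_2}=\inf\{t>0:\E e^{X^2/t^2}\le2\}$. The following facts are standard \citep{vershynin,blm}.

\begin{lemma}\label{subg}
\begin{enumerate}
\item[(a)] For independent $X_j$, $\|\sum_j(X_j-\E X_j)\|_{\psi_2}^2\le C\sum_j\|X_j\|_{\psi_2}^2$. For $q\ge1$, $(\E|X|^q)^{1/q}\le C\sqrt q\,\|X\|_{\psi_2}$.
\item[(b)] If $v$ is $1$-Lipschitz and $w\sim\mathcal N(0,I_d)$, then $\operatorname{Var}v(w)\le1$ and $\|v(w)-\E v(w)\|_{\psi_2}\le C$.
\item[(c)] (Talagrand) If $F:\R^k\to\R$ is convex and $L$-Lipschitz, and $s$ is uniform on $\{\pm1\}^k$, then $\Pr(|F(s)-\E F(s)|\ge t)\le Ce^{-ct^2/L^2}$.
\end{enumerate}
\end{lemma}

In particular, an admissible $v$ satisfies $\E v^2\le2$, $\|v(w)\|_{\psi_2}\le C$ and $\|\cT_vg\|_\infty\le\sqrt2\|g\|_\infty$. The next device is taken from the proof of Theorem 3.4 of \citet{ma24}.

\begin{lemma}\label{jensen}
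Let $\Delta$ be a jointly measurable random function with $\sup_x\|\Delta(x)\|_{\psi_2}\le\tau$. For any fixed distribution of $x$, we have $\E_x\Delta(x)^2\le\tau^2\log(2/\delta)$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
By Jensen and Fubini, $\E\exp(\E_x\Delta(x)^2/\tau^2)\le2$. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{erm}
Let $\Psi$ map inputs into the unit ball of a Hilbert space. Let $\mathcal G$ be a class of functions $\langle\theta,\Psi(\cdot)\rangle$ with $\|\theta\|\le B$, and let $\ell(\cdot,y)$ be $\rho$-Lipschitz on $[-B,B]$. For fixed $f_0\in\mathcal G$, with probability at least $1-\delta$, an empirical minimizer $f$ over $\mathcal G$ satisfies
\[
L_D(f)-L_D(f_0)\le C\rho B\sqrt{\log(2/\delta)/n}.
\]
\end{lemma}
This is Theorem 26.5 with Lemmas 26.9 and 26.10 of \citet{ssbd}, applied to the loss $\ell(\cdot,y)-\ell(0,y)$.

\begin{lemma}[\citealp{warren,goldberg}]\label{signs}
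If $Q\ge k$, then $Q$ real polynomials of degree at most two in $k$ variables realize at most $(16eQ/k)^k$ sign vectors in $\{-1,0,1\}^Q$.
\end{lemma}

\begin{lemma}[Rudin--Shapiro polynomials; \citealp{rudin}]\label{rs}
If $k$ is a power of two, there are polynomials $P_1,P_2$ of degree $k-1$, with all coefficients $\pm1$, such that $|P_1|^2+|P_2|^2=2k$ on the unit circle.
\end{lemma}

\section{DEFERRED PROOFS IN SECTION 3}
\label{app3}

\subsection{Proof of Lemma \ref{atom}}
\begin{proof}
Replacing $x$ by $x/h$, we may assume $h=1$. At $x=0$ we have $|\cT_vg(0)|\le|g(0)|\le e^{-|k|}$.

Let $x=ru$ with $r>0$ and $\|u\|_2=1$. Put $\bar v(z)=\E\,v(zu+w-(u^\top w)u)$. This function is $1$-Lipschitz, and its mean under $\phi$ is $\E v$. Hence $|\bar v(z)|\le2+|z|$. Conditioning on $u^\top w$ gives
\[
\cT_vg(x)=\int g(t)p(t)\,dt,\qquad p(t)=r^{-1}(\bar v\phi)(t/r).
\]
We have $\|p\|_1\le\sqrt2$. With $z=t/r$, we also have, almost everywhere,
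\[
t^2|p'(t)|=z^2|(\bar v\phi)'(z)|\le z^2\big(1+|z|(2+|z|)\big)\phi(z)\le C .
\]
Let $\eta$ be the piecewise linear cutoff that equals $0$ for $|t|\le1$ and $1$ for $|t|\ge2$. Write $G_k=G(\cdot-k)$, so that $g=(\eta G_k)'+((1-\eta)G_k)'$ almost everywhere. The second term is bounded by $Ce^{-|k|}$. Integrating the first by parts,
\[
|\cT_vg(x)|\le Ce^{-|k|}+C\int_{|t|\ge1}e^{-|t-k|}t^{-2}dt\le C(1+|k|)^{-2}.
\]
The last step uses $1+|k|\le2|t|(1+|t-k|)$ for $|t|\ge1$.
\end{proof}

\subsection{Proof of Lemma \ref{count}}
\begin{proof}
Since $e^{-h|k|}\le C(1+h|k|)^{-2}\le Ch^{-2}(1+|k|)^{-2}$, we have
\[
\mu(h,k)\le\min\{h(1+|k|)^{-2},\ Ch^{-1}(1+|k|)^{-4}\}.
\]
For $0<\eta\le1$, the number of blocks with $\mu\ge\eta$ is therefore at most
\[
C\sum_{h\le\eta^{1/3}}(h/\eta)^{1/2}+C\sum_{h>\eta^{1/3}}(h\eta)^{-1/4}\le C\eta^{-1/3},
\]
where both sums run over dyadic $h\le1$. Thus the numbering exists. Taking $\eta=\mu_\alpha$ gives $\alpha\le C\mu_\alpha^{-1/3}$.
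\end{proof}

\subsection{Proof of Proposition \ref{block}}
\begin{proof}
\textbf{Step 1. Splitting into scales.}
Let $\Sigma(t)=\int_{-\infty}^t\sigma$, and put $U_h=\Sigma-\Sigma*\phi_{\sqrt3h}$ for dyadic $h\le1/2$. Then $U_h'*\phi_h=\sigma*\phi_h-\sigma*\phi_{2h}$. By telescoping,
\begin{equation}\label{tele}
\sigma=\sigma*\phi+\sum_{h\le1/2}U_h'*\phi_h ,
\end{equation}
with uniform convergence. For $X\sim\mathcal N(0,3h^2)$,
\[
U_h(t)=-\E[\Sigma(t+X)-\Sigma(t)-X\sigma(t)],\qquad U_h'(t)=\E[\sigma(t)-\sigma(t+X)].
\]
We have $|\sigma'(t)|\le e^{1-|t|}$ almost everywhere, so Taylor's formula gives
\begin{equation}\label{Ubound}
|U_h(t)|\le Ch^2e^{-|t|},\qquad|U_h'(t)|\le Che^{-|t|}.
\end{equation}

\textbf{Step 2. Splitting into blocks.}
For the first block $(1,0)$, let $q_1=\sigma$. For any other block $\alpha=(h,k)$, let
\[
q_\alpha(z)=\frac1h\frac{d}{dz}\big[U_h(h(k+z))\chi(z)\big],
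\]
with value $0$ at $z\in\{-1,0,1\}$. Each $q_\alpha$ is supported in $[-1,1]$, and $|q_\alpha|\le Che^{-h|k|}$ by (\ref{Ubound}). Also $\int q_\alpha=0$ for $\alpha\ge2$. Writing $s=t/h-k$, define
\[
\sigma_\alpha(t)=\int_{-1}^1q_\alpha(z)\phi(s-z)\,dz .
\]
Then
\begin{equation}\label{size}
|\sigma_\alpha(t)|+h|\sigma_\alpha'(t)|\le Che^{-h|k|}e^{-|s|},
\end{equation}
and so $\sum_\alpha|\sigma_\alpha|\le C$. The identity $\sum_k\chi(\cdot-k)=1$ gives $\sum_kq_{(h,k)}(t/h-k)=U_h'(t)$ almost everywhere. Hence $\sum_k\sigma_{(h,k)}=U_h'*\phi_h$. By (\ref{tele}) and dominated convergence, $\cT_v\sigma=\sum_\alpha\cT_v\sigma_\alpha$.

\textbf{Step 3. Interpolating in the center.}
Let $P_0,\dots,P_{r-1}$ be the Lagrange polynomials of the nodes $z_l=l/r$, and put
\[
E_r(s,z)=\Phi(s-z)-\sum_{l<r}P_l(z)\Phi(s-z_l).
\]
Cauchy's estimate on circles of radius $5$ gives $|\phi^{(j)}(s)|\le Cj!\,5^{-j}e^{-|s|}$ for all $j\ge0$. For $p\in\{0,1,2\}$ and $|z|\le1$, the Lagrange remainder formula applied to $z\mapsto\Phi^{(p)}(s-z)$ yields
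\begin{equation}\label{rem}
|\partial_s^pE_r(s,z)|\le\frac{2^r}{r!}\max_{|z'|\le1}|\phi^{(r+p-1)}(s-z')|\le C(r+1)\Big(\frac25\Big)^re^{-|s|}\le C2^{-r}e^{-|s|}.
\end{equation}
For $\alpha\ge2$, the vanishing integral of $q_\alpha$ gives $\sigma_\alpha(t)=\partial_s\int q_\alpha(z)E_1(s,z)dz$. By (\ref{rem}) and Lemma \ref{atom}, $\|\cT_v\sigma_\alpha\|_\infty\le C\mu_\alpha$. For $\alpha=1$ this bound follows from (\ref{size}). This proves (a).

Now define
\[
\sigma_\alpha^{r,z}(t)=\sum_{l<r}\Big(\int q_\alpha P_l\Big)\phi(s-z_l)+2q_\alpha(z)\,\partial_sE_r(s,z).
\]
This function lies in the span of $\mathcal D(\alpha,r,z)$. Moreover, $\sigma_\alpha^{r,z}(t)-\sigma_\alpha(t)=G'(s)$, where
\[
G(s)=2q_\alpha(z)E_r(s,z)-\int_{-1}^1q_\alpha(z')E_r(s,z')\,dz'.
\]
Averaging over $z$ proves (b). By (\ref{rem}), $|G^{(p)}(s)|\le C2^{-r}he^{-h|k|}e^{-|s|}$ for $p\le2$. Lemma \ref{atom} then gives (c), and (\ref{size}) gives (d).
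\end{proof}

\section{DEFERRED PROOFS IN SECTION 4}
\label{app4}

\subsection{Proof of Proposition \ref{approx}}
\begin{proof}
For $N<20$, take $\tilde\sigma=0$. Otherwise $K\ge cN$, and we set
\begin{equation}\label{tilde}
\tilde\sigma=\sum_{\alpha\le K}\sigma_\alpha^{r_\alpha,z_\alpha}+\sum_\Gamma|\Gamma|\,\sigma_{\alpha_\Gamma}^{1,z_\Gamma}.
\end{equation}

\textbf{Step 1. The error.}
The groups cover the integers in $(K,K^{5/4}]$. By Proposition \ref{block}(a,b) and Lemma \ref{count},
\[
\|\E\,\cT_v\tilde\sigma-\cT_v\sigma\|_\infty\le C\sum_{\alpha>K^{5/4}}\alpha^{-3}\le CK^{-5/2}.
\]
The function $\cT_v\tilde\sigma-\E\,\cT_v\tilde\sigma$ is a sum of at most $7K$ independent centered terms. By Proposition \ref{block}(c), a term from the first sum in (\ref{tilde}) has uniform norm at most $C2^{-r_\alpha}\alpha^{-3}\le CK^{-3}$. By (a) and (c), a term from a group of size $8^l$ has uniform norm at most $C8^l(4^lK)^{-3}\le CK^{-3}$.

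The triangle inequality now gives the uniform bound $CK^{-2}$. Lemma \ref{subg}(a) gives the sub-gaussian bound $CK^{-5/2}$.

\textbf{Step 2. The Sobolev norm.}
Each block occurs at most once in (\ref{tilde}). Let $\omega_\alpha$ be its multiplier, with $\omega_\alpha=0$ if it is absent. A block in a group of size $8^l$ has $\alpha>4^lK\ge2^{10l}$. Thus in all cases
\[
\omega_\alpha\le\alpha^{3/10}\le C\mu_\alpha^{-1/10}.
\]
Using $1+|k|\le(1+h|k|)/h$, we obtain
\[
\omega_\alpha\,he^{-h|k|}\le Ch^{9/10}e^{-9h|k|/10}(1+|k|)^{1/5}\le Ch^{7/10}e^{-h|k|/2}.
\]
Let $g_h$ collect the terms of (\ref{tilde}) that have width $h$. Since $h|k|\ge|t|-|t/h-k|$, Proposition \ref{block}(d) gives
\[
|g_h(t)|+h|g_h'(t)|\le Ch^{7/10}\sum_ke^{-h|k|/2}e^{-|t/h-k|}\le Ch^{7/10}e^{-|t|/2}.
\]
By H\"older's inequality in the Fourier domain,
\[
\|g_h\|_\cH\le\|g_h\|_2^{1/3}\big(\|g_h\|_2^2+\|g_h'\|_2^2\big)^{1/3}\le Ch^{7/10-2/3}=Ch^{1/30}.
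\]
Summing over dyadic $h\le1$ bounds $\|\tilde\sigma\|_\cH$ by an absolute constant.
\end{proof}

\subsection{Proof of Theorem \ref{finite}}
\begin{proof}
If $M<\log(2/\delta)$, take $V=0$ and use $\|f^*\|_\infty\le\sqrt2$. Otherwise write $f^*=\cT_v\sigma$, and choose $\sigma_{\ba}=\tilde\sigma$ and $v_m=v(w_m)$.

For $C_0$ large, Lemma \ref{subg}(b) gives $\E\exp(2v(w)^2/C_0^2)\le2$. Hence
\[
\Pr(\|\bv\|_2^2>C_0^2M)\le2^Me^{-2M}\le e^{-M}\le\delta/2 .
\]
Outside this event, $V\in\cV$.

Condition on the dictionary and fix $x$. The variables $\tilde\sigma(w_m^\top x)v(w_m)$ are independent with mean $\cT_v\tilde\sigma(x)$. Their sub-gaussian norms are at most $C$, because $\|\tilde\sigma\|_\infty\le2C_0$. Thus $\|f_V(x)-\cT_v\tilde\sigma(x)\|_{\psi_2}\le CM^{-1/2}$ conditionally, and therefore also unconditionally. With Proposition \ref{approx},
\[
\sup_x\|f_V(x)-f^*(x)\|_{\psi_2}\le C(M^{-1/2}+N^{-5/2}).
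\]
Lemma \ref{jensen}, applied with $\delta/2$, finishes the proof.
\end{proof}

For a fixed outcome of the dictionary, the same proof works with the uniform bound $CN^{-2}$ of Proposition \ref{approx}.

\section{DEFERRED PROOFS IN SECTION 5}
\label{app5}

\begin{proof}[Proof of Theorem \ref{main}]
By (\ref{embed}), for every $t$ there is $k_t\in\cH$ with $\|k_t\|_\cH\le2$ and $g(t)=\langle g,k_t\rangle_\cH$ for all $g\in\cH$. In the Hilbert space $\cH^M$, put
\[
\Psi(x)=\frac1{2\sqrt M}\big(k_{w_m^\top x}\big)_{m\le M},\qquad\theta_V=\frac2{\sqrt M}\big(v_m\sigma_{\ba}\big)_{m\le M}.
\]
Then $f_V(x)=\langle\theta_V,\Psi(x)\rangle$ and $\|\Psi(x)\|\le1$. For $V\in\cV$ we have $\|\theta_V\|\le2C_0^2$.

With probability at least $1-\delta/2$, Theorem \ref{finite} supplies a feasible model $f_0$, independent of $S$, with
\[
\E_x|f_0-f^*|^2\le C\log(2/\delta)(M^{-1}+N^{-5}).
\]
Condition on $W$ and the dictionary, and apply Lemma \ref{erm} with $B=2C_0^2$ and $\delta/2$.

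In case (a), this gives $L_D(f_S)-L_D(f_0)\le C\rho\sqrt{\log(2/\delta)/n}$. We add $L_D(f_0)-L_D(f^*)\le\rho(\E_x|f_0-f^*|^2)^{1/2}$.

In case (b), the loss is $CY$-Lipschitz on $[-B,B]$, so the first bound holds with $\rho=CY$. We add $L_D(f_0)-L_D(f^*)=\E_x|f_0-f^*|^2$.

The last assertion follows from the remark that ends Appendix \ref{app4}.
\end{proof}

\section{DEFERRED PROOFS IN SECTION 6}
\label{app6}

It suffices to prove each of the three terms in Theorem \ref{lower} separately. In each case we draw the target from a finite family, indexed by uniform random signs $s$, and bound the average excess risk. The input distribution will not depend on $s$. Hence $s$ is independent of $W$ and the dictionary.

We use the following family twice. Let $\sigma_\circ(t)=\chi(2t-1)/2$ and $\kappa=\int t\sigma_\circ(t)\phi(t)dt\in(0,1/2)$. For $s\in\{\pm1\}^Q$ and $d\ge Q$, let
\begin{equation}\label{family}
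v_s(w)=Q^{-1/2}\sum_{j\le Q}s_jw^{(j)},\qquad f_s=\cT_{v_s}\sigma_\circ\in\cF,
\end{equation}
where $w^{(j)}$ is the $j$th coordinate. We write $e_j$ for the standard basis vectors.

\subsection{The Number of Samples}

These are the usual arguments of Le Cam and Assouad. Two laws on $\{\pm1\}$ with means $\pm\eta$, where $0<\eta\le1/2$, have Kullback--Leibler divergence at most $4\eta^2$. If two sample laws have divergence at most $1/4$, Pinsker's inequality shows that every test between them has average error at least $1/4$.

For the absolute loss, let $x\equiv0$, $s\in\{\pm1\}$ and $\eta=1/(4\sqrt n)$. Let $y\in\{\pm1\}$ have mean $s\eta$. The optimal prediction is $s$. It has risk $1-\eta$ and is attained in $\cF$ by $\sigma=\chi$, $v\equiv s$. Any prediction with $s\hat y\le0$ has risk at least $1$. The average excess risk is thus at least $\eta/4$.

For the squared loss, let $d=Q=\lceil4\sqrt n\rceil$, and let $x$ be uniform on $\{e_1,\dots,e_Q\}$. Let $y\in\{\pm1\}$ have conditional mean $f_s(e_j)=\kappa s_j/\sqrt Q$. Changing one sign gives a sample divergence of at most $4n\kappa^2/Q^2\le1/4$. So for each $j$ we have $s_j\hat f(e_j)\le0$ with probability at least $1/4$. The average excess risk is at least $\kappa^2/(4Q)\ge c/\sqrt n$.

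\subsection{A Smoothing Reduction}

For the other two terms, the labels are noiseless: $y=f^*(x)$, where $|f^*|\le1$. The excess risk then equals $\E_x|\hat f-f^*|$ for the absolute loss, and is at least its square for the squared loss. It is therefore enough to bound this $L^1$ error from below with probability at least $1/2$.

After rescaling, every permitted output has the form
\begin{equation}\label{model}
f(x)=\int g(w^\top x)\,\pi(dw),\qquad\pi=\frac1M\sum_mv_m\delta_{w_m},\quad\|g\|_\infty\le1,\quad\|\bv\|_2\le\Lambda\sqrt M .
\end{equation}
We call any function of this form a \emph{model}. A target has the same integral form, with $\pi$ equal to $v$ times the Gaussian measure. For a fixed function $b\ge0$, the Cauchy--Schwarz and Markov inequalities show that, with probability at least $15/16$ over $W$,
\begin{equation}\label{markov}
\int b\,d|\pi|\le4\Lambda\,(\E\,b(w)^2)^{1/2}\qquad\text{for all models and all targets.}
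\end{equation}

Write $w=(w',w'')\in\R^{d'}\times\R^{d''}$. We use inputs
\[
x=(z,\ \tau\zeta/\sqrt{d''}),
\]
where $(z,\tau)\in\R^{d'}\times(0,\infty)$ is random and $\zeta\sim\mathcal N(0,I_{d''})$ is independent of it. Define
\[
\bar f(z,\tau)=\int(g*\phi_\tau)(w'^\top z)\,\pi(dw).
\]

\begin{lemma}\label{smooth}
With probability at least $15/16$ over $W$, all models $f$ and targets $f^*$ satisfy
\[
\E_x|f-f^*|\ge\E_{z,\tau}|\bar f-\bar f^*|-C\Lambda/\sqrt{d''}.
\]
\end{lemma}
\begin{proof}
Let $r(w)=\|w''\|_2/\sqrt{d''}$. Then $\E_\zeta f(x)=\int(g*\phi_{\tau r(w)})(w'^\top z)\pi(dw)$. We have $\|\phi_{\tau r}-\phi_\tau\|_1\le C|r-1|$ and $\E(r-1)^2\le\E(r^2-1)^2=2/d''$. By (\ref{markov}) with $b=|r-1|$, it follows that $|\E_\zeta f(x)-\bar f(z,\tau)|\le C\Lambda/\sqrt{d''}$. The same holds for $f^*$. Jensen's inequality in $\zeta$ completes the proof.
\end{proof}

\subsection{The Number of Features}

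Let $k_0=\lceil A'(M+\log\Lambda)\rceil$ and $d'=Q=A(M+k_0)$. Here $A$ and then $A'$ are large absolute integers. Take $\tau=1/\sqrt2$ and $z=e_j/\sqrt2$, with $j$ uniform on $\{1,\dots,Q\}$. We use the targets (\ref{family}), which satisfy $|f_s|\le1/2$.

Let $H_k$ be the orthonormal Hermite polynomials and $g_k=\int gH_k\phi$, so that $\sum_kg_k^2\le1$. Mehler's formula gives, for every $t$,
\[
(g*\phi_{1/\sqrt2})(t/\sqrt2)=\sum_{k\ge0}2^{-k/2}g_kH_k(t).
\]
In particular, $\bar f_s(e_j/\sqrt2,\tau)=\kappa s_j/\sqrt{2Q}$. For a model $f$, truncate the series and put
\[
p_j=\frac1M\sum_{m\le M}\sum_{k<k_0}2^{-k/2}g_kv_mH_k(w_m^{(j)}).
\]
Apply (\ref{markov}) with $b(w)=Q^{-1}\sum_{j\le Q}(\sum_{k\ge k_0}2^{-k}H_k(w^{(j)})^2)^{1/2}$, for which $\E b^2\le2^{1-k_0}$. With probability at least $15/16$, every model satisfies
\begin{equation}\label{trunc}
\frac1Q\sum_j|\bar f(e_j/\sqrt2,\tau)-p_j|\le4\Lambda2^{(1-k_0)/2}\le\frac{\kappa}{8\sqrt{2Q}} .
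\end{equation}
The last inequality holds for large $A'$, because $Q\le2Ak_0$.

Given $W$, the $p_j$ are quadratic polynomials in the $M+k_0$ variables $(v_m)$ and $(g_k)$. By Lemma \ref{signs}, they realize at most $(16eA)^{Q/A}$ sign vectors. By Hoeffding's inequality, $s$ agrees with a given sign vector in at least $3Q/4$ places with probability at most $e^{-Q/8}$. For large $A$, the product of these two bounds is at most $1/4$. Outside the corresponding event, every model has
\[
\frac1Q\sum_j\Big|p_j-\frac{\kappa s_j}{\sqrt{2Q}}\Big|\ge\frac\kappa{4\sqrt{2Q}}.
\]
Combine this with (\ref{trunc}) and Lemma \ref{smooth}, taking $d''$ sufficiently large. With probability at least $5/8$, every model satisfies $\E_x|f-f_s|\ge c/\sqrt Q\ge c/\sqrt{M+\log\Lambda}$.

\subsection{The Number of Basis Functions}

Let $1/h$ be a power of two, let $\lambda=\log(1/h)$, and let $0<\beta\le1/2$. For a bounded Borel function $g$, define $\cA g:\R\to\R^2$ by
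\[
(\cA g)_p(u)=e^{-\beta u}\big[(g*\phi_{ph})(e^u)-(g*\phi_{ph})(-e^u)\big],\qquad p=1,2.
\]
Since $\|(g*\phi_{ph})'\|_\infty\le\|g\|_\infty/h$, we have
\begin{equation}\label{decay}
|(\cA g)_p(u)|\le2\|g\|_\infty e^{-\beta u}\min\{1,e^u/h\}.
\end{equation}
Thus $\cA g\in L^1\cap L^2$. Norms of vector-valued functions use the Euclidean norm on $\mathbb C^2$.

Take $d'=1$. For a model or target $f$, define its \emph{profile} $F=(F_1,F_2)$ by
\begin{align}
F_p(u)&=e^{-\beta u}\big[\bar f(e^u,ph)-\bar f(-e^u,ph)\big]\notag\\
&=\int_{w'\ne0}\operatorname{sgn}(w')|w'|^\beta\,(\cA g)_p(u+\log|w'|)\,\pi(dw).\label{profile}
\end{align}
Whatever the second layer is, the profile belongs to the linear space
\[
\mathcal L_g=\{\cA g*\nu:\ \nu\text{ is a finite signed measure on }\R\}.
\]
The key lemma says that a random target is far from any one such space, with very high probability.

\begin{lemma}\label{key}
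Suppose $h$ is below a sufficiently small absolute constant. There are an admissible $v$ with $|v|\le1$, depending only on $w'$, and admissible activations $\sigma_s$ indexed by sign vectors, with the following property. If $F^s$ is the profile of $\cT_v\sigma_s$, then for every bounded Borel $g$,
\[
\Pr_s\Big(\inf_{F\in\mathcal L_g}\|F^s-F\|_1\le\frac{ch^{5/2}}{\sqrt\lambda}\Big)\le C\exp\Big(-\frac c{h\lambda}\Big).
\]
\end{lemma}

\begin{proof}
All constants are uniform in $\beta$. Put $I=[1/(2h),1/h]$. We use that $\widehat\chi(\xi)=(\sin(\xi/2)/(\xi/2))^2$ is bounded below on $[0,4]$.

\textbf{Step 1. A second layer with a flat spectrum.}
By Lemma \ref{rs}, some polynomial $P(z)=\sum_{0\le l<1/h}\varepsilon_lz^l$ with $\varepsilon_l=\pm1$ satisfies $|P|^2\le2/h$ on the unit circle and $\int_{1/2}^1|P(e^{-\mathrm i\xi})|^2d\xi\ge1/(2h)$. Set
\[
\nu_0(u)=c_1h\sum_l\varepsilon_l\,\chi(u/h-l).
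\]
This function is $2c_1$-Lipschitz and supported in $[-1,1]$. Its Fourier transform at $\theta$ is $c_1h^2\widehat\chi(h\theta)P(e^{-\mathrm ih\theta})$. Define
\[
v(w)=\frac{\nu_0(-\log w')}{(w')^{1+\beta}\phi(w')}\quad\text{for }w'>0,\qquad v(w)=0\quad\text{otherwise}.
\]
It vanishes unless $w'\in[1/e,e]$. For a small absolute constant $c_1$, it is therefore admissible and bounded by $1$. By (\ref{profile}), the profile of $\cT_v\sigma$ is $\cA\sigma*\nu_0$. Moreover,
\begin{equation}\label{flat}
\|\nu_0\|_1\le C,\qquad\|\widehat{\nu_0}\|_\infty\le Ch^{3/2},\qquad\int_I|\widehat{\nu_0}|^2\ge ch^2 .
\end{equation}

\textbf{Step 2. The activations.}
Let $j$ range over the integers with $t_j:=jh\in[1/4,3/4]$; there are at most $1/h$ of them. Put
\[
\chi_j(t)=\frac h2\chi(t/h-j),\qquad\sigma_s=\sum_js_j\chi_j,\qquad b_j=\cA\chi_j .
\]
For sign vectors $s$, the activation $\sigma_s$ is admissible. We extend $\sigma_s$ and $F^s=\sum_js_j\,b_j*\nu_0$ linearly to real vectors $s$.

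Let $\Omega_p=\chi*\phi_p$, so that $|\Omega_p(z)|+|\Omega_p'(z)|\le Ce^{-|z|}$. For $t>0$,
\begin{equation}\label{bj}
(b_j)_p(\log t)=\frac h2t^{-\beta}\big[\Omega_p(t/h-j)-\Omega_p(-t/h-j)\big].
\end{equation}
For $t\le1/8$, the mean value theorem bounds this in absolute value by $Ct^{1/2}e^{-1/(8h)}$. For $t\ge1$, it is bounded by $Ce^{-t/(4h)}$. Thus, outside $J_0=[-\log8,0]$, the $L^1$ and $L^2$ norms of $b_j$ are at most $Ce^{-c/h}$. The part of $\cA\sigma_s$ outside $J_0$ therefore contributes at most $Ch^{-1/2}e^{-c/h}\|s\|_2$ to either norm of $F^s$.

On $J_0$, Young's inequality gives $\|\cA\sigma_s\|_{L^2(J_0)}\le C\|\sigma_s\|_2\le Ch^{3/2}\|s\|_2$. By (\ref{flat}), the convolution of this part with $\nu_0$ has $L^2$ norm at most $Ch^3\|s\|_2$. It is also supported in a fixed bounded interval. Hence
\begin{equation}\label{oper}
\|F^s\|_1+\|F^s\|_2\le Ch^3\|s\|_2\qquad\text{for all real }s.
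\end{equation}

\textbf{Step 3. The two channels are not proportional.}
We claim that
\begin{equation}\label{span}
\sum_j|\langle\widehat{b_j}(\theta),\mathbf e\rangle|^2\ge ch^3\qquad\text{for all }\theta\in I\text{ and all unit vectors }\mathbf e\in\mathbb C^2 .
\end{equation}
Write $\theta=\xi/h$ with $\xi\in[1/2,1]$. On $J_0$, the second term in (\ref{bj}) is $O(e^{-c/h})$. So
\[
(\widehat{b_j})_p(\theta)=\frac h2\int_{1/8}^1\Omega_p(t/h-j)\,t^{-1-\beta-\mathrm i\theta}dt+O(e^{-c/h}).
\]
For $t=t_j+hz\in[1/8,1]$, Taylor's formula gives
\[
t^{-1-\beta-\mathrm i\theta}=t_j^{-1-\beta-\mathrm i\theta}e^{-\mathrm i\xi z/t_j}+O(h(1+z^2)).
\]
Substitute this, and extend the integral in $z$ to $\R$ at a cost of $O(e^{-c/h})$. We get
\[
(\widehat{b_j})_p(\theta)=\frac{h^2}2t_j^{-1-\beta-\mathrm i\theta}\,\widehat\chi(\xi/t_j)\,e^{-p^2\xi^2/(2t_j^2)}+O(h^3).
\]
Since $\xi/t_j\le4$, this means
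\[
\widehat{b_j}(\theta)=h^2\gamma_j\,(1,y_j)+O(h^3),\qquad|\gamma_j|\ge c,\quad y_j=e^{-3\xi^2/(2t_j^2)} .
\]
If $t_j\le1/3$ and $t_{j'}\ge2/3$, then $y_{j'}-y_j\ge e^{-27\xi^2/8}-e^{-27\xi^2/2}\ge c$. The matrix with rows $(1,y_j)$ and $(1,y_{j'})$ then has smallest singular value at least $c$. For small $h$, such a pair contributes at least $ch^4$ to the sum in (\ref{span}). There are at least $c/h$ disjoint pairs, which proves the claim.

\textbf{Step 4. A separating function.}
Fix $g$, and put $\Delta(s)=\inf_{F\in\mathcal L_g}\|F^s-F\|_1$. Choose a measurable unit vector $\mathbf e(\theta)\in\mathbb C^2$ orthogonal to $\widehat{\cA g}(\theta)$. Define an orthogonal projection $\Pi$ on $L^2(\R;\mathbb C^2)$ by
\[
\widehat{\Pi F}(\theta)=\mathbf 1_I(\theta)\,\langle\widehat F(\theta),\mathbf e(\theta)\rangle\,\mathbf e(\theta).
\]
It annihilates $\mathcal L_g$. Let $Z^s=\Pi F^s$. For every $F\in\mathcal L_g$ we have $\|Z^s\|_2^2=\langle F^s-F,Z^s\rangle$, so
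\begin{equation}\label{dual}
\|Z^s\|_2^2\le\Delta(s)\,\|Z^s\|_\infty .
\end{equation}
For uniform signs, (\ref{flat}) and (\ref{span}) give
\begin{equation}\label{energy}
\E_s\|Z^s\|_2^2=\frac1{2\pi}\int_I|\widehat{\nu_0}|^2\sum_j|\langle\widehat{b_j},\mathbf e\rangle|^2\,d\theta\ge ch^5 .
\end{equation}

\textbf{Step 5. Its uniform norm.}
The spectrum of $Z^s$ lies in $I$. Fourier inversion, Cauchy--Schwarz and (\ref{oper}) give, for all real $s$,
\begin{equation}\label{band}
\|Z^s\|_2\le Ch^3\|s\|_2,\qquad\|Z^s\|_\infty\le Ch^{5/2}\|s\|_2,\qquad\|(Z^s)'\|_\infty\le Ch^{3/2}\|s\|_2 .
\end{equation}
Let $\Upsilon(u)^2=\sum_j|\Pi(b_j*\nu_0)(u)|^2$. The first bound gives $\int\Upsilon^2\le Ch^5$. The second, applied to each of the four real coordinates of the linear map $s\mapsto Z^s(u)$, gives $\Upsilon(u)^2\le Ch^5$. For uniform signs and $q=3\lambda\ge2$, Lemma \ref{subg}(a) yields
\[
\E_s\int|Z^s|^q\le(C\sqrt q)^q\int\Upsilon^q\le(C\sqrt q\,h^{5/2})^q\le(t_*/e)^q=h^3t_*^q,
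\]
where $t_*=C_1\sqrt\lambda\,h^{5/2}$ and $C_1$ is a large absolute constant.

For sign vectors, (\ref{band}) gives $\|(Z^s)'\|_\infty\le Ch$. So if $\|Z^s\|_\infty>2t_*$, then $|Z^s|>t_*$ on an interval of length at least $ch^{3/2}$. By Markov's inequality,
\[
\Pr_s(\|Z^s\|_\infty>2t_*)\le Ch^{3/2}.
\]

\textbf{Step 6. Concentration.}
For sign vectors, $\|Z^s\|_2^2\le Ch^5$. By (\ref{dual}), (\ref{energy}) and Step 5,
\[
ch^5\le2t_*\,\E_s\Delta(s)+Ch^{5+3/2}.
\]
Hence $\E_s\Delta(s)\ge ch^{5/2}/\sqrt\lambda$ for small $h$. The function $\Delta$ is a seminorm, so it is convex, and it is $Ch^3$-Lipschitz by (\ref{oper}). Lemma \ref{subg}(c) shows that $\Delta(s)\le\frac12\E_s\Delta(s)$ has probability at most $C\exp(-c/(h\lambda))$.
\end{proof}

\paragraph{Completion of the Proof of Theorem \ref{lower}.}
Let $\ell_0=\log(3N\Lambda)$, and let $A$ be a large absolute constant. Choose the power of two $1/h$ in $[AN\ell_0^2,2AN\ell_0^2)$, and set
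\[
T=\log(\Lambda h^{-5}),\qquad\beta=1/T,\qquad d''=\lceil\Lambda^2h^{-8}\rceil .
\]
Then $\lambda\le T\le C\ell_0\log A$. So $hNT^2\le C(\log A)^2/A$, which is as small as we wish.

Let $u$ have density $e^{-\beta u}/(eT)$ on $[-T,\infty)$. Take $z=\pm e^u$ and $\tau\in\{h,2h\}$, with both choices independent and uniform. The target is $f^*=\cT_v\sigma_s$ from Lemma \ref{key}, and $|f^*|\le1$.

Condition on $W$ and the dictionary. The bounded functions in the span of the dictionary form a normed space of dimension at most $N$ under $\|\cdot\|_\infty$. Its unit ball contains an $e^{-T}$-net with at most $(3e^T)^N\le e^{2NT}$ elements. For large $A$, the exponent $c/(h\lambda)$ in Lemma \ref{key} is at least $3NT$. By a union bound, except with probability $Ce^{-NT}\le1/4$ over $s$, every model whose activation lies in the net has a profile $F$ with
\begin{equation}\label{far}
\|F-F^s\|_1\ge ch^{5/2}/\sqrt T .
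\end{equation}

Suppose also that the conclusion of Lemma \ref{smooth} holds, and that (\ref{markov}) holds for $b(w)=|w'|$. The three events together have probability at least $5/8$. By (\ref{decay}) and (\ref{profile}), the profile of every model and of the target satisfies
\[
\int_{-\infty}^{-T}|F(u)|\,du\le\frac{C\Lambda}h\int_{-\infty}^{-T}e^{(1-\beta)u}du\le\frac{C\Lambda e^{-T}}h=Ch^4 .
\]
For a model whose activation lies in the net, the definition of the profile and (\ref{far}) now give
\[
\E_{z,\tau}|\bar f-\bar f^*|\ge\frac1{4eT}\sum_{p=1}^2\int_{-T}^\infty|F_p-F_p^s|\,du\ge\frac{ch^{5/2}}{T^{3/2}}-Ch^4 .
\]
Lemma \ref{smooth} transfers this bound to $\E_x|f-f^*|$ at a further cost of $Ch^4$. Finally, replacing the activation of a permitted output by its nearest net point changes the output uniformly by at most $\Lambda e^{-T}=h^5$.

Since $T\le h^{-1/2}$, these error terms are negligible for large $A$. Thus, with probability at least $5/8$, every permitted output satisfies
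\[
\E_x|\hat f-f^*|\ge\frac{ch^{5/2}}{T^{3/2}}\ge\frac{c}{N^{5/2}\log^{13/2}(3N\Lambda)} .
\]
This is the last of the three terms, and Theorem \ref{lower} follows. \hfill$\square$

\end{document}
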